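# A SUBEXPONENTIAL BOUND FOR PARAMETRIC ASSIGNMENT AND MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Exact methods for many nonlinear problems in zero-one variables start from an elementary fact:

**THEOREM 1**

*Assumption:* $X$ is a nonempty finite subset of $R^m$, $\Pi$ is a real $d\times m$ matrix, $Q$ is the convex hull of $\Pi X$, and $g$ is quasi-concave on $Q$.

*Conclusion:* Some minimizer $x_0$ of $g(\Pi x)$ on $X$ is carried by $\Pi$ to a vertex of $Q$. Thus there is a row vector $u$ such that

$$u\Pi(x-x_0)\ge 0\quad\text{for all }x\in X,\text{ with equality only if }\Pi x=\Pi x_0. \tag{1}$$

Indeed, every point of $Q$ is a convex combination of vertices, and at one of these $g$ is no larger. We call $Q$ a *shadow* of $X$, and write $\sigma_d(X)$ for its greatest number of vertices over all $\Pi$. In particular, $\sigma_2(X)$ bounds the number of linear pieces of the parametric value $\lambda\mapsto\min_{x\in X}(a+\lambda c)x$.

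Eisenberg [7] characterized the lower bounds of $ax+(x^TCx)^{1/2}$ on a polyhedron, and proposed the study of

$$f(x)=ax+\sum_{i=1}^{P}(x^TC_ix)^{1/2}, \tag{2}$$

with each $C_i$ positive semi-definite. Suppose that the variables must be zero or one and that the $C_i$ are diagonal. For $P=1$, $f$ is then the mean plus the standard deviation of a sum of independent costs. Each $x^TC_ix$ is linear on $X$, so Theorem 1 applies with $d=P+1$. Condition (1) plays the part of the gradient inequality, even where $f$ has no gradient. It is only a necessary condition, however, and so we need to know how many points can satisfy it. Algorithms built on this observation appear in [4], [14] and [15].

For fixed $d$ the number is polynomial when $X$ consists of the bases of one matroid [15]. For paths in an acyclic network with $n$ nodes, the worst case of $\sigma_2$ is $n^{\Theta(\log n)}$, by results of Gusfield [10] and Carstensen [3]. For the $n\times n$ assignment problem the best bounds known to us are those of Hrubeš and Yehudayoff [11],

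$$n^{\Omega(\log n)}\le\sigma_2\le 2^{O(n)},$$

and they ask for the true order. Approximation schemes for the case $P=1$ are known [13]. Its exact complexity is among the open questions discussed in [2].

We shall prove that the growth is not exponential. The proof covers every dimension $d$ and every intersection of two matroids.

**THEOREM 2**

*Assumption:* $X$ is the nonempty set of incidence vectors of the common bases of two matroids of rank $r\ge2$ on $m$ elements.

*Conclusion:*

(i) For every $d\ge1$, $\ \sigma_d(X)\le m^{\kappa\sqrt{d\,r\log r}}$, where $\kappa$ is an absolute constant.

(ii) Let $P$ be fixed, let the data in (2) be rational with each $C_i$ diagonal and nonnegative, and let the matroids be given by independence oracles. Then an exact minimizer of $f$ on $X$ can be found in time $m^{O(\sqrt{r\log r})}$ times a polynomial in the length of the data.

For assignments, $r=n$ and $m=n^2$. Hence **a parametric assignment problem with arbitrary real costs $a+\lambda c$ has at most $2^{O(\sqrt n\,\log^{3/2}n)}$ breakpoints.** In Section III we obtain a similar bound for zero-one programs with a totally unimodular matrix. For that class we show that the exponent is correct up to logarithmic factors.

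Logarithms are to base 2. We write $1_e$ for a unit vector and $x(T)$ for $\sum_{e\in T}x_e$. Standard facts on matroids and on total unimodularity may be found in [16]. The one on which Theorem 2 chiefly depends is due to Edmonds [6]:

**Lemma 1:** Let $X$ be as in Theorem 2, with ground set $E$ and rank functions $\rho_1,\rho_2$. Then $\operatorname{conv}X$ consists of the vectors $x$ satisfying $x(E)=r$ and $x(T)\le\rho_\nu(T)$ for all $T\subset E$ and $\nu=1,2$.

## II. Discussion of the Matroid Problem

Two assignments differ by a union of cycles, and an assignment is optimal when no cycle improves it. There are too many cycles for us to follow the signs of all their costs. We can, however, afford to follow the short ones and to compare their costs roughly with one another. We shall show that this information leaves few candidates for the optimum. Since the costs may have many different orders of magnitude, we work with nested sets of candidates, each having its own scale.

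Let $X\subset R^m$ be finite. Let $S\subset R^m$ be finite, with $0\in S=-S$, and let $B,k$ be positive integers. Call $s\in S$ *free at* a subset $V$ of $X$ if

$$\bar x\pm s/B\in\operatorname{conv}X\quad\text{for some }\bar x\in\operatorname{conv}V .$$

Consider the statement:

**(3)** Whenever $X\supset V_1\supset\dots\supset V_k\neq\emptyset$ and each $z_j$ is a difference of two points of $V_j$, some $z_j$ is a linear combination of $z_{j+1},\dots,z_k$ and of vectors free at $V_j$, with coefficients whose absolute values add up to at most $B$.

The comparisons to be made on a cost vector $w$ are the signs ($+$, $0$ or $-$) of the linear forms

$$2B^2\,ws-i\,ws',\qquad s,s'\in S,\quad i=0,1,\dots,2B^2. \tag{4}$$

**THEOREM 3**

*Assumption:*

(i) The statement (3) is true, and $V\subset X$.

(ii) Each $x\in V$ has a cost vector $w_x$ with $w_x(y-x)\ge0$ for all $y\in X$, the inequality being strict for $y\in V$, $y\ne x$.

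(iii) Each of the forms (4) has the same sign at all the $w_x$.

*Conclusion:* $|V|\le(4B)^{k-1}$.

We defer the proof to Appendix A. To apply the theorem to a shadow, choose for each vertex a preimage $x\in X$ and a vector $u$ as in (1), and put $w_x=u\Pi$. There are $N\le3B^2|S|^2$ forms (4). As functions of $u\in R^d$ they have at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ sign patterns. Grouping the vertices by pattern, we find that (3) implies

$$\sigma_d(X)\le\bigl(7B^2|S|^2\bigr)^d\,(4B)^{k-1}. \tag{5}$$

We must therefore establish (3) with both $S$ and $k$ small. A *circuit* of a matrix is a minimal dependent set of columns. If the matrix is totally unimodular, the dependence can be written with coefficients $\pm1$, and we call it a *circuit vector*. The *nullity* of a set of columns is its size minus its rank.

**Lemma 2:***Assumption:*

(i) $A$ is totally unimodular, and every set of its columns containing no circuit of size at most $t$ has nullity at most the integer $K$.

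(ii) $k=2K+1$, $L$ is a positive integer, and $D_1\supset\dots\supset D_k$ are sets of columns.

(iii) Each $y_j$ is an integer vector supported in $D_j$, with $Ay_j=0$ and $\|y_j\|_1\le L$.

*Conclusion:* Some $y_j$ is a linear combination of $y_{j+1},\dots,y_k$ and of circuit vectors of size at most $t$ supported in $D_j$. The absolute values of the coefficients add up to at most $4k^2L^2$.

This is also proved in Appendix A. For the node-arc incidence matrix of a graph, the circuits are the cycles (directions ignored), and $K$ is supplied by a form of the familiar bound for graphs of large girth.

**Lemma 3:** Suppose that a graph with $r$ nodes has no cycle of length at most $2h+1$, where $h\ge\log r$ is a positive integer. Then its nullity is at most $(r\log r)/h$.

*Proof:* Let $\theta=r^{1/h}$. Choose a node, and let $N_i$ be the set of nodes within distance $i$ of it. Since $|N_h|\le r$, there is an $i<h$ with $|N_{i+1}|\le\theta|N_i|$. The set $N_{i+1}$ induces a tree, so deleting $N_i$ removes at most $\theta|N_i|-1$ edges. Repeating this, we see that a component with $r'$ nodes has at most $\theta r'-1$ edges, and hence nullity at most $(\theta-1)r'$. Finally, $\theta-1\le(\log r)/h$ because $2^x-1\le x$ on $[0,1]$. Q.E.D.

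*Proof of Theorem 2(i):* If $d>r/\log r$, the estimate $|X|\le m^r$ suffices. Otherwise put

$$h=\Bigl\lceil\sqrt{(r\log r)/d}\,\Bigr\rceil,\qquad t=2h+1,\qquad K=\Bigl\lfloor\frac{r\log r}{h}\Bigr\rfloor,\qquad k=2K+1,\qquad B=144m^4 .$$

Then $\log r\le h\le r$ and $K\le r$. Let $S$ consist of all sums of $t$ vectors of the form $1_e-1_{e'}$, where $e=e'$ is allowed. Thus $|S|\le m^{2t}$.

To verify (3), let $V_j$ and $z_j$ be given. Fix $x_0\in V_k$. We identify a base with its incidence vector.

Call $T\subset E$ *tight*, for the index $j$ and the matroid $\nu$, if $x(T)=\rho_\nu(T)$ for all $x\in V_j$. The tight sets include $\emptyset$ and $E$. By submodularity they are closed under union and intersection. Write $e\sim_\nu e'$ if every tight set contains both elements or neither. The class of $e$ is the difference between the smallest tight set containing $e$ and the largest tight subset of it not containing $e$. Therefore

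$$x(Y)=x_0(Y)\quad\text{for every }x\in V_j\text{ and every class }Y\text{ of }\sim_1\text{ or }\sim_2 . \tag{6}$$

Form a directed graph $D_j$ whose $r$ nodes are the elements of $x_0$. It has an arc $(i,e,i')$ from $i$ to $i'$ for every $e\in E$ with $i\sim_1e\sim_2i'$. Loops and parallel arcs are permitted. As $j$ increases more sets become tight, so $D_1\supset\dots\supset D_k$.

For a circulation $y$ in $D_1$, with entries of either sign, define

$$\phi(y)=\sum y_{(i,e,i')}\,(1_e-1_i)=\sum y_{(i,e,i')}\,(1_e-1_{i'}). \tag{7}$$

The two sums agree by conservation of flow. We need two properties of this linear map.

*(a) Each $z_j$ equals $\phi(y_j)$ for an integer circulation $y_j$ in $D_j$ with $\|y_j\|_1\le2r$.*

Let $x\in V_j$. By (6) there are bijections $e\mapsto i(e)$ and $e\mapsto i'(e)$ from $x\setminus x_0$ onto $x_0\setminus x$ such that $i(e)\sim_1e\sim_2i'(e)$. The arcs $(i(e),e,i'(e))$ enter and leave each node of $x_0\setminus x$ exactly once. They thus form a circulation of at most $r$ arcs, whose image is $x-x_0$. Subtracting two such circulations gives $y_j$.

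*(b) If $y$ is the circuit vector of a cycle of $D_j$ of length at most $t$, then $s=\phi(y)$ lies in $S$ and is free at $V_j$.*

Clearly $s\in S$. The first sum in (7) shows that $s(T)=0$ when $T$ is tight for the first matroid, and the second sum does the same for the second matroid.

Let $\bar x$ be the average of at most $m$ points of $V_j$ which span its affine hull. If $T$ is not tight, one of these points has $x(T)\le\rho_\nu(T)-1$, so that $\bar x(T)\le\rho_\nu(T)-1/m$. Since $|s(T)|\le t$ and $B\ge mt$, Lemma 1 gives $\bar x\pm s/B\in\operatorname{conv}X$. This proves (b).

By Lemma 3, we may apply Lemma 2 to the incidence matrix of $D_1$, with $L=2r$. Here $4k^2L^2\le B$. Applying $\phi$ to the resulting relation gives (3). By (5), $\sigma_d(X)\le m^{O(dh+K)}$, and both $dh$ and $K$ are at most $2\sqrt{dr\log r}$. Q.E.D.

*Proof of Theorem 2(ii):* Take for the rows of $\Pi$ the vector $a$ and the diagonals of the $C_i$. On $X$ we have $f(x)=g(\Pi x)$, where $g(y)=y_0+\sum_{i\ge1}\sqrt{y_i}$ is concave. By Theorem 1 it suffices to list the vertices of $Q$, with one preimage for each.

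Given a rational $u$, we can find a vertex minimizing $uy$ by minimizing $(uy,y_0,\dots,y_P)$ lexicographically. This is a weighted matroid intersection problem with weights of polynomial length, and so is solvable in polynomial time.

Start with one vertex. Describe the convex hull of the vertices found so far by linear inequalities, and test each inequality on $Q$ by the minimization just described. Either a new vertex appears or the hull is $Q$. As $d=P+1$ is fixed, the total work is polynomial in $\sigma_d(X)$ and the length of the data.

Finally, two values of $g$ involve at most $2P$ square roots, so they can be compared exactly in polynomial time. Q.E.D.

## III. A Totally Unimodular Problem

We now impose the zero-one restriction on the constraints $Ax\le b$ of [7], and let

$$X=\{x\in\{0,1\}^n\mid Ax\le b\}\neq\emptyset,\qquad A\text{ totally unimodular},\quad b\text{ integral}. \tag{8}$$

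The *size* of (8) is the number of rows of $A$ plus the number of its columns.

**THEOREM 4**

(i) If (8) has size $m\ge2$, then $\sigma_d(X)\le m^{\kappa\sqrt{d\,m\log m}}$ for every $d\ge1$, where $\kappa$ is an absolute constant.

(ii) If $2\le d\le m/2$, there is a system (8) of size at most $m$ with $\sigma_d(X)\ge2^{\sqrt{dm}/9}$.

Part (ii) is a version of Carstensen's result [3] that parametric minimum cuts can have exponentially many breakpoints. We give a direct construction so that its size can be counted. For part (i) we need a substitute for Lemma 3, which is proved in Appendix B:

**Lemma 4:** Let $h$ be a positive integer. In a totally unimodular matrix with $m$ columns, a set $H$ of columns containing no circuit of size at most $2h+1$ has nullity at most $36\,|H|\log(3m)/h$.

*Proof of Theorem 4(i):* We may assume $d\le m$, since $|X|\le2^m$. Replace each $x$ by $(x,\,b-Ax)\in R^m$, which does not change $\sigma_d$. By the Hoffman–Kruskal theorem, $\operatorname{conv}X$ is now given by

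$$Ax+y=b,\qquad 0\le x\le1,\qquad y\ge0 .$$

Put

$$h=\Bigl\lceil\sqrt{(m\log m)/d}\,\Bigr\rceil,\qquad K=\min\bigl(m,\lfloor36\,m\log(3m)/h\rfloor\bigr),\qquad k=2K+1,\qquad B=36m^6 .$$

Let $S$ consist of the vectors with entries $0,\pm1$, at most $2h+1$ of them nonzero.

Given $V_j$ and $z_j$ as in (3), let $D_j$ be the set of coordinates which are not constant on $V_j$. Then $z_j$ is supported in $D_j$, lies in the kernel of the totally unimodular matrix $[A\ \ I]$, and has $\|z_j\|_1\le m^2$.

Average at most $m+1$ points of $V_j$ which span its affine hull. In each coordinate of $D_j$, the average is at distance at least $1/(m+1)$ from the bounds. Hence every circuit vector of $[A\ \ I]$ which lies in $S$ and is supported in $D_j$ is free at $V_j$.

Lemmas 2 and 4 now give (3). Since $|S|\le(2m+1)^{2h+1}$, (5) yields $\sigma_d(X)\le m^{O(dh+K)}$, as required. Q.E.D.

*Proof of Theorem 4(ii):* Fix $\ell\ge1$. Take zero-one variables $y_i,\bar y_i$ for $1\le i\le\ell$, and $u_{ji},v_{ji}$ for $1\le j<i\le\ell$, subject to

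$$u_{ji}\le\bar y_j,\qquad u_{ji}\le y_i,\qquad v_{ji}\le y_j,\qquad v_{ji}\le\bar y_i .$$

Each row has one entry $+1$ and one entry $-1$, so the matrix is totally unimodular. The size is at most $3\ell^2$. Define

$$g_i=(1-2^{-i}-\lambda)\,y_i+(\lambda-2^{-i})\,\bar y_i-\sum_{j<i}2^{-j}(u_{ji}+v_{ji}).$$

Let $\lambda\in(0,1)$ be an odd multiple of $2^{-\ell-1}$, and minimize $(g_1,\dots,g_\ell)$ lexicographically. We claim that the minimizer is unique, that $y_i$ is the $i$-th binary digit of $\lambda$, and that $\bar y_i=1-y_i$.

Suppose this is known for the indices below $i$. Later variables impose no restriction, since they may be set to zero. Minimizing $g_i$ forces $u_{ji}=\bar y_jy_i$ and $v_{ji}=y_j\bar y_i$, and then

$$g_i=\Bigl(2^{-i}+\sum_{j<i}2^{-j}y_j-\lambda\Bigr)(y_i-\bar y_i).$$

The claim follows for $i$.

For sufficiently small $\varepsilon>0$, these $2^\ell$ points are the unique minimizers of $\sum_i\varepsilon^ig_i$ at the respective values of $\lambda$. Thus $\sigma_2\ge2^\ell$.

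Now take the product of $\lfloor d/2\rfloor$ copies, with $\ell=\lfloor\sqrt{m/(2d)}\rfloor$. Its size is at most $m$, and

$$\log\sigma_d\ge\ell\lfloor d/2\rfloor\ge\sqrt{dm}/9 .$$

Q.E.D.

## IV. Concluding Remarks

We close with four comments.

**A.** The procedure of Theorem 2(ii) applies to (8), with linear programming in place of matroid intersection. For fixed $P$, rational data and diagonal $C_i$, it minimizes (2) exactly in time $m^{O(\sqrt{m\log m})}$ times a polynomial.

**B.** Zadeh's examples [19] show that parametric minimum cost flow can have exponentially many breakpoints, but their capacities are exponentially large. Our argument shows that large capacities are necessary.

Consider integer flows in a network with $n$ nodes, $m$ arcs ($n\le m\le n^2$), integer supplies, and integer capacities at most $U$. The proof of Theorem 4(i) applies with Lemma 3, $L=mU$ and $B=(mU)^{O(1)}$. Taking $h=\lceil\sqrt{n\log(mU)}\,\rceil$ gives

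$$\log\sigma_2=O\bigl(\sqrt{n\log(mU)}\,\log m+\log(mU)\bigr).$$

So $2^{\Omega(n)}$ breakpoints require $\log U=\Omega(n/\log^2n)$.

**C.** Several ingredients are borrowed. Short cycles in faces of the assignment polytope are central to the isolation method of Fenner, Gurjar and Thierauf [8]. The description of faces of matroid intersection by two partitions is used by Gurjar and Thierauf [9]. Passing to a smaller face and rescaling the costs goes back to Tardos [18]. The proof of Lemma 2 combines the greedy spanner of [1] with the pigeonhole argument of Siegel's lemma.

**D.** We have not determined the exact order for assignments. It lies between $n^{\Omega(\log n)}$ and $2^{O(\sqrt n\log^{3/2}n)}$. By Theorem 4(ii), an argument that applies to all systems (8) cannot replace the square root by a smaller power. Nor have we treated matchings in non-bipartite graphs. For these, Theorem 3 reduces the task to proving (3) with suitable $S$, $B$ and $k$.

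## APPENDIX A
### Proofs of Theorem 3 and Lemma 2

*Proof of Theorem 3:* Suppose that $|V|>(4B)^{k-1}$, and put $V_1=V$. We shall construct nested sets $V_j$ with $|V_j|>(4B)^{k-j}$, differences $z_j$ of points of $V_j$, and row vectors $\xi_j$, for $j=1,\dots,k$, such that

$$\xi_jz_j\ge1,\qquad|\xi_js|\le\frac1{2B}\ \ \text{for }s\text{ free at }V_j,\qquad|\xi_jz_l|\le\frac1{2B}\ \ \text{for }l>j. \tag{9}$$

Applying $\xi_j$ to the relation furnished by (3) will then give $1\le1/2$, a contradiction.

Suppose that $V_j$ has been found. It has at least two points. Let $S_j$ be the set of vectors free at $V_j$, so that $0\in S_j=-S_j$.

We first normalize the costs. By the forms (4) with $i=2B^2$, a single vector $s^*\in S_j$ maximizes $w_xs$ on $S_j$ for every $x$. By the forms with $i=0$, the numbers $w_xs^*$ are either all zero or all positive.

In the first case every $w_x$ vanishes on $S_j$. In the second case, multiply each $w_x$ by a positive number so that $w_xs^*=1$, which does not disturb the assumptions. For $s\in S_j$, the numbers $2B^2w_xs$ then lie in $[-2B^2,2B^2]$. By (4) with $s'=\pm s^*$, they all compare in the same way with each integer of that interval, so any two differ by at most 1. In either case,

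$$|w_xs-w_ys|\le\frac{w_xs^*}{2B^2}\qquad\text{for }x,y\in V_j,\ s\in S_j. \tag{10}$$

Next choose $x,y\in V_j$ so as to maximize $\gamma=w_x(y-x)$. By assumption (ii), $\gamma>0$. Put

$$z_j=y-x,\qquad\xi_j=(w_x-w_y)/\gamma .$$

Since $w_y(x-y)\ge0$, we have $\xi_jz_j\ge1$.

Because $s^*$ is free, there is an $\bar x\in\operatorname{conv}V_j$ with $\bar x-s^*/B\in\operatorname{conv}X$. The optimality of $x$ gives

$$w_xs^*\le B\,w_x(\bar x-x)\le B\gamma .$$

Together with (10), this proves the second inequality of (9).

Each of $w_x$ and $w_y$ varies by at most $\gamma$ on $V_j$. So the values of $\xi_j$ on $V_j$ lie in an interval of length 2. If $j<k$, divide this interval into $4B$ equal parts, and let $V_{j+1}$ consist of the points of $V_j$ falling in a most populated part. Then $|V_{j+1}|>(4B)^{k-j-1}$. Every later $z_l$ is a difference of points of $V_{j+1}$, which gives the third inequality of (9). Q.E.D.

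*Proof of Lemma 2:* Examine the columns one at a time: first those of $D_k$, then those of $D_{k-1}\setminus D_k$, and so on up to $D_1$. Keep a column unless it forms a circuit of size at most $t$ with columns already kept. The set $H$ of kept columns contains no such circuit, so its nullity is at most $K$.

For each rejected column $e$, let $c_e$ be the vector of a circuit which caused the rejection, with entry $+1$ at $e$. Its other nonzero entries are in $H$. Owing to the order of examination,

$$c_e\text{ is supported in }D_j\text{ whenever }e\in D_j. \tag{11}$$

Define

$$\eta_j=y_j-\sum_{e\in D_j\setminus H}y_j(e)\,c_e .$$

This is an integer solution of $A\eta=0$, supported in $H$, with entries of absolute value at most $L$. The solutions supported in $H$ are determined by some fixed set of at most $K$ coordinates.

Let $q=2kL$. Consider the $q^k$ sums $\sum_j n_j\eta_j$ with integers $0\le n_j<q$. Each coordinate takes at most $2kqL=q^2$ values, so there are at most $q^{2K}<q^k$ different sums. Hence $\sum_ln_l\eta_l=0$ for some integers $|n_l|<q$, not all zero.

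Let $j$ be the first index with $n_j\ne0$. Then

$$n_jy_j=-\sum_{l>j}n_ly_l+\sum_{l\ge j}n_l\sum_{e\in D_l\setminus H}y_l(e)\,c_e .$$

By (11), all the circuit vectors here are supported in $D_j$. After division by $n_j$, the absolute values of the coefficients add up to at most $kq+kqL\le4k^2L^2$. Q.E.D.

## APPENDIX B
### Proof of Lemma 4

Put $t=2h+1$ and $\beta=3\log(3m)/h$. The columns form a regular matroid $M$. In this appendix a *cycle* of a binary matroid means a disjoint union of circuits. The cycles contained in a set $H$ form a vector space under symmetric difference, whose dimension is the nullity $\nu(H)$. We must show that $\nu(H)\le12\beta|H|$.

We use Seymour's decomposition theorem [17], in the tree form given by Dinitz and Kortsarz [5]. It provides a tree with a binary matroid $M_v$ at each node $v$, such that:

1. Each $M_v$ is graphic, cographic, or of rank at most 5. (The last kind arise from the matroid $R_{10}$.)
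2. Only adjacent nodes share elements. If they do, they share either one element or a common circuit of three elements.
3. The elements of $M$ are the unshared ones. Its cycles are the symmetric differences of families $(C_v)$, where $C_v$ is a cycle of $M_v$ and adjacent members agree on their shared elements.

We first treat a single piece.

**(12)** Let $N$ be a restriction of some $M_v$, and give its elements nonnegative integer lengths with total $W\le3m$. Then the cycles of length at most $t$ span a subspace of codimension at most $\beta W$ in the cycle space of $N$.

Choose a maximal set $H'$ containing no circuit of length at most $t$. Each other element forms such a circuit with elements of $H'$. So the codimension is at most $\nu(H')$, and we may assume $\nu(H')>0$.

If $N$ is graphic, contract the edges of $H'$ of length zero, subdivide the others into unit edges, and discard everything not on a circuit. The nullity is unchanged, and at most $W$ nodes remain. Then $\nu(H')\le(W\log W)/h$. This follows from Lemma 3 if $h\ge\log W$, and from $\nu(H')\le W$ otherwise.

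If $N$ is cographic, the circuits in $H'$ are the minimal cuts of a graph, and $\nu(H')$ is at most the number of its nodes which meet an edge other than a loop. The edges leaving each such node have total length greater than $t$. Hence $\nu(H')\le2W/t$.

If $N$ has rank at most 5, its circuits have at most 6 elements. Removing circuits one at a time, we find at least $\nu(H')/6$ disjoint ones in $H'$. Hence $\nu(H')\le6W/t$. This proves (12).

We now argue by induction on $|H|$, and may suppose $\nu(H)>0$. Root the tree. Let $Z_v$ be the set shared by $v$ with its parent (empty at the root), and let $H_v$ be the part of $H$ in the subtree at $v$.

By a *$v$-cycle* we mean the symmetric difference of a family as in property 3, taken over this subtree only. It may contain elements of $Z_v$. Call it *inner* if it is contained in $H_v$. An inner $v$-cycle is a cycle of $M$.

Let $\nu_v$ be the dimension of the space of inner $v$-cycles. At the root this is $\nu(H)$. We can therefore choose $v$ with $\nu_v\ge1$ and with $\nu_w=0$ for every child $w$ of $v$.

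Consider the families over the whole tree which represent cycles in $H$. Those with $C_v\cap Z_v=\emptyset$ form a subspace of codimension at most 3. Each of these represents the union of an inner $v$-cycle and a cycle in $H\setminus H_v$. Thus

$$\nu(H)\le\nu(H\setminus H_v)+\nu_v+3\le\nu(H\setminus H_v)+4\nu_v . \tag{13}$$

It remains to estimate $\nu_v$. For a child $w$, call $z\in Z_w$ *usable* if $R_z\cup\{z\}$ is a $w$-cycle for some $R_z\subset H_w$. The set $R_z$ is then unique, because $\nu_w=0$.

Let $N$ be the restriction of $M_v$ to the usable elements and its own elements in $H$. Give a usable element $z$ the length $|R_z|$, and give the others length 1. The total length is at most $3|H_v|$. Replacing each usable $z$ by $R_z$, modulo 2, defines a linear map $\psi$ from the cycles of $N$ to the inner $v$-cycles.

The map $\psi$ is onto. To see this, represent an inner $v$-cycle $C$ by a family. If $C_v$ contains two or three elements of some $Z_w$, add the circuit $Z_w$ to both $C_v$ and $C_w$, which leaves $C$ unchanged. Now $|C_v\cap Z_w|\le1$ for every child $w$. If the intersection is empty, then $C\cap H_w$ is an inner $w$-cycle, and hence empty. If the intersection is $\{z\}$, then $z$ is usable and $C\cap H_w=R_z$. Therefore $C=\psi(C_v)$.

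A cycle of $N$ of length at most $t$ is carried by $\psi$ to a cycle in $H$ with at most $t$ elements, which must be empty. By (12), then, $\nu_v\le3\beta|H_v|$. Since $H_v\neq\emptyset$, (13) and the induction hypothesis give

$$\nu(H)\le12\beta\,|H\setminus H_v|+12\beta\,|H_v|=12\beta\,|H| .$$

Q.E.D.

## BIBLIOGRAPHY

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On Sparse Spanners of Weighted Graphs," *Discrete Comput. Geom.*, Vol. 9, (1993) p. 81-100.

[2] C. Buchheim and J. Kurtz, "Robust Combinatorial Optimization under Convex and Discrete Cost Uncertainty," *EURO J. Comput. Optim.*, Vol. 6, (2018) p. 211-238.

[3] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[4] A. Chassein, T. Dokka and M. Goerigk, "Algorithms and Uncertainty Sets for Data-Driven Robust Shortest Path Problems," arXiv:1802.04149, 2018.

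[5] M. Dinitz and G. Kortsarz, "Matroid Secretary for Regular and Decomposable Matroids," *SIAM J. Comput.*, Vol. 43, (2014) p. 1807-1830.

[6] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, p. 69-87.

[7] E. Eisenberg, "A Gradient Inequality for Non-Differentiable Functions," Report ORC 63-25 (RR), Operations Research Center, University of California, Berkeley, September 1963.

[8] S. Fenner, R. Gurjar and T. Thierauf, "Bipartite Perfect Matching is in Quasi-NC," *Proc. 48th ACM Symposium on Theory of Computing*, 2016.

[9] R. Gurjar and T. Thierauf, "Linear Matroid Intersection is in Quasi-NC," *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

[10] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

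[11] P. Hrubeš and A. Yehudayoff, "Shadows of Newton Polytopes," *Proc. 36th Computational Complexity Conference*, 2021.

[12] P. Koiran, N. Portier, S. Tavenas and S. Thomassé, "A τ-Conjecture for Newton Polygons," *Found. Comput. Math.*, Vol. 15, (2015) p. 185-197.

[13] E. Nikolova, "Approximation Algorithms for Reliable Stochastic Combinatorial Optimization," *Proc. APPROX*, 2010.

[14] E. Nikolova, J. Kelner, M. Brand and M. Mitzenmacher, "Stochastic Shortest Paths via Quasi-Convex Maximization," *Proc. 14th European Symposium on Algorithms*, 2006.

[15] S. Onn and U. G. Rothblum, "Convex Combinatorial Optimization," *Discrete Comput. Geom.*, Vol. 32, (2004) p. 549-566.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[17] P. D. Seymour, "Decomposition of Regular Matroids," *J. Combin. Theory Ser. B*, Vol. 28, (1980) p. 305-359.

[18] É. Tardos, "A Strongly Polynomial Minimum Cost Circulation Algorithm," *Combinatorica*, Vol. 5, (1985) p. 247-255.

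[19] N. Zadeh, "A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms," *Math. Programming*, Vol. 5, (1973) p. 255-266.
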